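# How Good Must the Pre-trained Model in Abductive Learning Be? Sharp Thresholds over All Knowledge Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Abductive learning (ABL) often lets a pre-trained model choose among the explanations that a knowledge base allows. However, even a correct knowledge base can *overturn* a concept, so that its instances receive some wrong pseudo-label more often than the right one. This paper determines how good the model must be to exclude this for every knowledge base. With $L$ equally frequent concepts and symmetric errors, minimizing the best additive distance requires accuracy $1-\frac{L-1}{L(2L-1)}$, which is 95.3% for ten concepts. Sampling requires far less. Consider calibrated models that give mean probability $\alpha$ to the true concept and equal mean probability to each wrong one. We prove that the threshold over *all* abduction rules is

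$$\alpha_L=\frac{1+(3-2\sqrt2)(L-2)}{L+(3-2\sqrt2)(L-2)},$$

which decreases to $\sin^2(\pi/8)\approx14.6\%$. Above it, every knowledge base has a safe rule that works on batches of bounded size and does not know the data distribution. Below it, some model and knowledge base defeat every rule, even when the concepts are independent and uniform.

## 1. Introduction

Abductive learning (Zhou, 2019; Dai et al., 2019) trains a perception model on pseudo-labels that are logically consistent with the observed target. Many assignments are usually consistent, and a distance function chooses one. Systematically wrong choices lead to *reasoning shortcuts*, in which the targets are right and the concepts are wrong (Marconato et al., 2023).

Yang et al. (2024) bound the shortcut risk of ABL in terms of the error rate $\kappa$ of the distance function. Their most successful distance comes from a frozen pre-trained network. That network is only 38.24% accurate, yet ABL reaches 98.57% concept accuracy with it on MNIST-Addition.

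However, their bound takes $\kappa$ as an assumption. A practitioner can measure the quality of the pre-trained model, whereas $\kappa$ also depends on how the knowledge base redistributes the model's errors. We therefore ask: *how good must the pre-trained model be so that no correct knowledge base can overturn a concept?*

We first answer this for distance minimization. We characterize the confusion matrices that it can produce at a given knowledge base complexity. All the corrections made by abduction can be concentrated on a single concept, so the tolerable error is only about $1/(2L)$.

We then answer it for arbitrary rules. Posterior sampling satisfies a margin inequality in which the knowledge base does not appear. Randomly hiding some of the model's predictions makes this inequality stable under misspecification, and stability lets a minimax argument remove the need to know the data distribution. A matching construction shows that no rule has a lower threshold.

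Our contributions are: (i) the exact threshold for additive distances, with an explicit reasoning shortcut just beyond it; (ii) a margin guarantee that holds for every knowledge base, tolerates miscalibration, and has a distribution-free version; (iii) the exact threshold $\alpha_L$ over all abduction rules.

## 2. Problem Setting and Preliminary

### 2.1. Problem Setting

An example has $n$ instances $\mathbf x=(x_1,\dots,x_n)$ with concepts $\mathbf z\in[L]^n$, where $L\ge2$. Given $\mathbf z$, the instances are independent, and the law of an instance depends only on its concept. A knowledge base is a map $\sigma$ that gives the target $y=\sigma(\mathbf z)$. The *explanations* of $y$ form the set $A_y=\sigma^{-1}(y)$. With $C=L^n$, the complexity $D_{KB}$ of Yang et al. (2024) satisfies $C-D_{KB}=\mathbb E|A_y|$.

Let $J$ be an independent uniform position in $[n]$. A distribution $P$ of $\mathbf z$ is *balanced* if $z_J$ is uniform on $[L]$. A *task* is a triple $(n,\sigma,P)$ with $P$ balanced.

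A frozen pre-trained model maps $x_i$ to an output $s_i$ in a finite set, such as a label or a quantized score vector. Let $W(s|a)$ be the probability of output $s$ on concept $a$. The calibrated prediction is

$$g(a|s)=\frac{W(s|a)}{\sum_cW(s|c)}.$$

The *symmetric model* with error $\epsilon\in(0,1-1/L)$ outputs the true concept with probability $1-\epsilon$, and otherwise a uniformly random wrong one.

### 2.2. Abductive Learning

An *abduction rule* is any distribution $\Phi(\bar{\mathbf z}|\mathbf s,y)$ supported on $A_y$. *Minimum-distance abduction* chooses

$$\bar{\mathbf z}\in\arg\min_{\mathbf z'\in A_y}\sum_{i}d(z'_i,s_i)\tag{1}$$

for a real function $d$, with any tie-breaking. Hamming distance has this form. For positive $g$, the distance $1-\prod_ig(z_i'|s_i)$ used by Yang et al. (2024) has the same minimizers as $d=-\ln g$.

A rule may also abduce $B$ independent examples jointly. Such a batch is a single example of a task with $nB$ instances.

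## 3. Overturned Concepts and Model Confidence

**Definition 3.1 (Safety).** The confusion matrix of a rule on a task is $M(a,b)=\Pr(\bar z_J=b\mid z_J=a)$. The rule is *safe* if $M(a,a)>M(a,b)$ for all $b\ne a$. It *overturns* $a$ if $M(a,a)<M(a,b)$ for some $b$.

Suppose that the retrained model treats all instances of a concept alike (cf. He & Li, 2025). The minimizer of the population ABL loss then outputs $M(a,\cdot)$ on concept $a$, and it predicts $h(a)=\arg\max_bM(a,b)$. So a safe rule recovers every concept in one round, while an overturned concept is always misclassified.

**Example 3.1.** Let $n=L=5$. Choose one of the multisets $\{1,1,2,2,2\}$, $\{1,3,3,3,4\}$, $\{4,4,5,5,5\}$ uniformly, order it uniformly, and let $y$ be the multiset. With an uninformative model, every rule has $M(1,1)=1/3$ and $M(1,2)=2/5$. By continuity, every rule also overturns concept 1 for a symmetric model slightly better than chance. Training on that model's raw predictions would have recovered all five concepts.

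**Definition 3.2 (Confidence and guaranteed margin).** Let $G(a,b)=\sum_sW(s|a)g(b|s)$ be the mean probability that the model gives to $b$ on instances of $a$. With $\tau=3-2\sqrt2$, define for $a\ne b$

$$\Gamma_{ab}=G(a,a)-G(a,b)-\tau\sum_{c\ne a,b}G(b,c).\tag{2}$$

The model is *level with confidence $\alpha$* if $G(a,a)=\alpha$ and $G(a,b)=\frac{1-\alpha}{L-1}$ for all $a\ne b$.

For a level model,

$$\Gamma_{ab}=\frac{L+\tau(L-2)}{L-1}\,(\alpha-\alpha_L).\tag{3}$$

The symmetric model is level, with $\alpha=(1-\epsilon)^2+\epsilon^2/(L-1)$.

## 4. Analysis of Minimum-Distance Abduction

Let $Z$ be uniform on $[L]$ and $S\sim W(\cdot|Z)$. Call an $[L]$-valued variable $\bar Z$ *$R$-admissible* if

$$\mathbb E\,d(\bar Z,S)\le\mathbb E\,d(Z,S)\qquad\text{and}\qquad I(S;\bar Z\mid Z)\le R.\tag{4}$$

**Theorem 4.1 (Attainable confusion matrices).** *Fix $W$ and $d$.*

*(i) On every task, the confusion matrix of (1) is the law of $\bar Z$ given $Z$ for some $R$-admissible $\bar Z$, where $R=\frac1n\ln(C-D_{KB})$.*

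*(ii) Suppose that $\bar Z$ satisfies both inequalities in (4) strictly. Then there are tasks with $\frac1n\ln(C-D_{KB})\le R$ on which the confusion matrix of (1), under every tie-breaking, is arbitrarily close to the law of $\bar Z$ given $Z$.*

Part (i) lets us derive the error rate of the pseudo-labels from the model and the knowledge base.

**Corollary 4.2.** *Suppose that $W>0$ and $\beta=\max_{a\ne b}\sum_s\sqrt{W(s|a)W(s|b)}<1$. For $d=-\ln g$,*

$$\Pr(\bar z_J\ne z_J)\le\frac{\ln(C-D_{KB})}{n\ln(1/\beta)}.$$

Thus a weak model suffices when targets have few explanations. Without that restriction, the model must be almost perfect.

**Theorem 4.3 (Threshold for additive distances).** *Consider the symmetric model, and let $\epsilon_L=\frac{L-1}{L(2L-1)}$.*

*(i) If $\epsilon<\epsilon_L$, Hamming abduction is safe on every task.*

*(ii) If $\epsilon>\epsilon_L$, then for every $d(c,s)$ that is not a function of $s$ alone, there is a task on which (1) overturns a concept under every tie-breaking.*

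The tasks used in (ii) have explanations that never occur in the data. The next theorem shows that this is asymptotically inessential. Its data are uniform, so Hamming abduction returns a most probable explanation.

**Theorem 4.4 (A shortcut on uniform data).** *Let $0<\delta<1/2$, let $L$ be large enough in terms of $\delta$, and let $\epsilon=(1+\delta)/(2L)$. There is a task with independent uniform concepts on which Hamming abduction from the symmetric model, under every tie-breaking, learns*

$$h(1)=2,\qquad h(c)=c\quad(c\ne1).$$

*This $h$ predicts the target with probability at least $1-\delta$, and further rounds of Hamming abduction from $h$ return $h$.*

## 5. Analysis of Sampling and of Arbitrary Rules

*Posterior abduction* samples $\bar{\mathbf z}$ with probability proportional to $P(\bar{\mathbf z}|y)\prod_ig(\bar z_i|s_i)$. When the explanations of a target are equally likely, it samples from the same score that (1) maximizes with $d=-\ln g$.

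**Theorem 5.1 (Margin inequality).** *For every model and every task, posterior abduction satisfies*

$$M(a,a)-M(a,b)\ge\Gamma_{ab}\qquad(a\ne b).$$

Suppose that the diagonal entries of $G$ are at least $\alpha$ and the other entries are at most $\alpha'$. Then $\Gamma_{ab}\ge(1+\tau)\alpha-(1-\tau)\alpha'-\tau$, so the rule is safe whenever $\alpha>\sin^2(\pi/8)+\alpha'/\sqrt2$. Posterior abduction also obeys the bound of Corollary 4.2 (Appendix B.1), so it keeps the benefit of a strong knowledge base.

This rule uses the exact $P$ and $W$. Suppose instead that we have approximations $Q(\cdot|y)$, supported on $A_y$, and $W'$.

*Masked abduction* with parameter $m\in[n]$ draws $k$ uniformly from $\{0,\dots,m-1\}$ and hides a uniformly random set $D$ of $k$ positions. It then samples $\bar{\mathbf z}$ with probability proportional to

$$Q(\bar{\mathbf z}|y)\prod_{i\notin D}W'(s_i|\bar z_i).$$

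If all these weights vanish, it returns any explanation. We measure the misspecification by

$$\Delta=\mathbb E\,\mathrm{KL}\big(P(\cdot|y)\,\|\,Q(\cdot|y)\big)+n\,\mathbb E\,\mathrm{KL}\big(W(\cdot|z_J)\,\|\,W'(\cdot|z_J)\big).\tag{5}$$

Let $\Lambda(W')\ge1$ be the least constant such that $\|v\|_1\le\Lambda(W')\|vW'\|_1$ for all row vectors $v\in\mathbb R^L$ with zero sum.

**Theorem 5.2 (Stability).** *If $\Delta$ and $\Lambda=\Lambda(W')$ are finite, masked abduction satisfies*

$$M(a,a)-M(a,b)\ge\Gamma_{ab}-L\left(\frac{m-1}{n}+9\Lambda\sqrt{\frac\Delta m}\right).$$

*For a suitable $m$, the margin is at least $\Gamma_{ab}-10L(\Lambda^2\Delta/n)^{1/3}$.*

Only the misspecification *per instance* matters, even though the sampler multiplies $n$ imperfect factors. In particular, replacing the true prior by a mixture of a few priors costs little. This is what allows us to dispense with the prior.

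**Theorem 5.3 (Distribution-free abduction).** *Suppose that $\Lambda=\Lambda(W)<\infty$. For every $n$ and $\sigma$, there is a rule depending only on $\sigma$ and $W$ such that, for every balanced $P$ and all $a\ne b$,*

$$M(a,a)-M(a,b)\ge\Gamma_{ab}-10L\left(\frac{2\Lambda^2\ln L}{n}\right)^{1/3}.$$

Batching replaces $n$ by $nB$, so the last term can be made as small as desired. We can now state the main result.

**Theorem 5.4 (Threshold for all rules).**

*(i) Let $\alpha>\alpha_L$. There is a batch size $B(L,\alpha)$ such that every level model with confidence $\alpha$ and every knowledge base admit a single rule that is safe for all balanced $P$.*

*(ii) Let $L\ge3$ and $1/L<\alpha<\alpha_L$. There are a level model with confidence $\alpha$ and a task with independent uniform concepts on which every rule overturns concept 1. This includes rules that know $P$ and $W$ and use batches of any size.*

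The proof of (ii) bounds the margin of every rule by $\Gamma_{12}+o(1)$. Hence the constant $3-2\sqrt2$ in Theorem 5.1 is optimal for each $L\ge3$. All proofs are given in Appendix B.

## 6. Related Work

**Abductive Learning.** The closest work is Yang et al. (2024), whose complexity measure and pre-trained distance we use. Tao et al. (2024) give a rank criterion for learning from a given knowledge base. He & Li (2025) characterize learnability through a constraint satisfaction problem. Sampling or averaging over explanations is an established practice (Li et al., 2020; He et al., 2024). Gao & Jiang (2026) analyze its training dynamics and prove a sharp condition under which a selected explanation persists, whether it is right or wrong. None of these works gives a threshold on the quality of a noisy model that holds over all knowledge bases.

**Inference with Constraints.** Wang et al. (2023) show that conditioning on a correct constraint never increases the cross-entropy of the whole output. Wang et al. (2024) show that a symbolic component can make class-specific risks unequal. Gui & Shen (2026) study how constraints propagate noisy answers under Hamming loss. Our criterion is instead the most frequent pseudo-label of each concept, which can become wrong even while the joint cross-entropy improves.

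**Information Theory and Bayesian Updating.** Theorem 4.1 applies standard single-letter and covering arguments (El Gamal & Kim, 2011), and Corollary 4.2 is a Bhattacharyya-type bound. It is known that data can raise the expected posterior of a wrong state (Hart & Rinott, 2022). Choosing side information to distort a posterior is the viewpoint of Bayesian persuasion (Kamenica & Gentzkow, 2011). Randomizing the number of observations and applying the chain rule follows the idea of Montanari (2008). Competing with a Bayes rule without knowing its prior goes back to Robbins (1951), and was developed for denoising by Weissman et al. (2005). Here the output must also lie in an arbitrary set $A_y$ and respect $L(L-1)$ margins at once.

## 7. Numerical Illustration

Table 1 evaluates the formulas above. The first two rows concern the same symmetric model.

*Table 1. Requirements for safety on every task.*

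| $L$ | 2 | 3 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| Accuracy threshold of the best additive distance | 83.3% | 86.7% | 95.3% | 99.5% | 100% |
| Accuracy above which sampling is guaranteed safe | 50.0% | 48.8% | 41.3% | 38.6% | 38.3% |
| Confidence threshold $\alpha_L$ over all rules | 50.0% | 36.9% | 20.9% | 15.3% | 14.6% |

The limit in the second row is $\sin(\pi/8)$. Its closeness to the 38.24% accuracy of the network of Yang et al. (2024) is a coincidence.

## 8. Conclusion

The quality that ABL needs from a pre-trained model depends strongly on how the model is used. To be safe on every knowledge base, additive distance minimization needs an error below about $1/(2L)$. Sampling needs only constant confidence, and no rule improves on its threshold $\alpha_L$. An efficient implementation of the distribution-free rule for structured knowledge bases remains open.

## References

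Dai, W.-Z., Xu, Q., Yu, Y., and Zhou, Z.-H. Bridging machine learning and logical reasoning by abductive learning. *NeurIPS*, 2019.

El Gamal, A. and Kim, Y.-H. *Network Information Theory*. Cambridge University Press, 2011.

Gao, E.-H. and Jiang, Y. Explanation selection in abductive learning. arXiv:2611.30970, 2026.

Gui, Z. and Shen, W. How much does one wrong answer cost? Error propagation in constraint pruning with noisy LLM oracles. arXiv:2610.25739, 2026.

Hart, S. and Rinott, Y. Posterior probabilities: Nonmonotonicity, asymptotic rates, log-concavity, and Turán's inequality. arXiv:2209.11728, 2022.

He, H.-Y. and Li, M. A learnability analysis on neuro-symbolic learning. arXiv:2503.16797, 2025.

He, H.-Y., Sun, H., Xie, Z., and Li, M. Ambiguity-aware abductive learning. *ICML*, 2024.

Kamenica, E. and Gentzkow, M. Bayesian persuasion. *American Economic Review*, 2011.

Li, Q., Huang, S., Hong, Y., Chen, Y., Wu, Y. N., and Zhu, S.-C. Closed loop neural-symbolic learning via integrating neural perception, grammar parsing, and symbolic reasoning. *ICML*, 2020.

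Marconato, E., Teso, S., Vergari, A., and Passerini, A. Not all neuro-symbolic concepts are created equal: Analysis and mitigation of reasoning shortcuts. *NeurIPS*, 2023.

Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

Robbins, H. Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*, 1951.

Tao, L., Huang, Y.-X., Dai, W.-Z., and Jiang, Y. Deciphering raw data in neuro-symbolic learning with provable guarantees. *AAAI*, 2024.

Wang, K., He, H., Nguyen, T. D., Kumar, P., and Roth, D. On regularization and inference with label constraints. *ICML*, 2023.

Wang, K., Tsamoura, E., and Roth, D. Imbalances in neurosymbolic learning: Characterization and mitigating strategies. arXiv:2407.10000, 2024.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. Universal discrete denoising: Known channel. *IEEE Transactions on Information Theory*, 2005.

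Yang, X.-W., Wei, W.-D., Shao, J.-J., Li, Y.-F., and Zhou, Z.-H. Analysis for abductive learning and neural-symbolic reasoning shortcuts. *ICML*, 2024.

Zhou, Z.-H. Abductive learning: Towards bridging machine learning and logical reasoning. *Science China Information Sciences*, 2019.

## A. Limitations

The analysis concerns population confusion matrices, balanced concepts, conditionally independent instances, and a frozen model. The negative results use constructed knowledge bases with many instances, so they do not predict failure on a particular benchmark. The threshold $\alpha_L$ is sharp over the class of level models, and an individual model may need less. We do not decide the cases of equality at the thresholds. The rule of Theorem 5.3 solves a finite but generally exponential-size linear program.

## B. Theorem Proof

### B.1. Proof of Theorem 4.1 and Corollary 4.2

**Part (i).** Take $(Z,S,\bar Z)=(z_J,s_J,\bar z_J)$. The distance inequality holds because $\mathbf z\in A_y$. Since $S$ is independent of $J$ given $Z$,

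$$nI(S;\bar Z|Z)\le\sum_iI(s_i;\bar z_i|z_i)\le I(\mathbf s;\bar{\mathbf z}|\mathbf z)\le H(\bar{\mathbf z}|\mathbf z)\le\mathbb E\ln|A_y|\le\ln(C-D_{KB}).$$

The second step uses $H(\mathbf s|\mathbf z)=\sum_iH(s_i|z_i)$ and $H(\mathbf s|\bar{\mathbf z},\mathbf z)\le\sum_iH(s_i|\bar z_i,z_i)$.

This argument also covers posterior abduction. There $(\bar{\mathbf z},\mathbf s)$ and $(\mathbf z,\mathbf s)$ have the same law, so the distance inequality is an equality.

**Part (ii).** Let $M^*$ be the law of $\bar Z$ given $Z$. Choose $R'$ with $I(S;\bar Z|Z)<R'<R$, and a small $\xi>0$. For $n$ divisible by $L$, let $P$ be the point mass at a tuple $\mathbf z^0$ that contains each concept equally often. Draw $\lceil e^{nR'}\rceil$ tuples independently from $\prod_iM^*(z_i^0,\cdot)$.

We use the covering lemma (El Gamal & Kim, 2011, Lemma 3.3). Because $R'>I(S;\bar Z|Z)$, it gives the following with probability tending to one: some drawn tuple $\mathbf z'$ makes the empirical law of $(\mathbf z^0,\mathbf s,\mathbf z')$ lie within $\xi$ of the law of $(Z,S,\bar Z)$ in total variation.

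Fix draws for which this holds with probability $1-o(1)$ over $\mathbf s$. Delete every tuple whose joint empirical law with $\mathbf z^0$ is farther than $\xi$ from the law of $(Z,\bar Z)$. No tuple $\mathbf z'$ as above is deleted. Let $\sigma$ be the indicator of the set consisting of $\mathbf z^0$ and the remaining tuples. This set has at most $e^{nR}$ elements for large $n$.

For small $\xi$, the strict distance inequality makes $\mathbf z'$ strictly closer to $\mathbf s$ than $\mathbf z^0$ is. So with probability $1-o(1)$, every minimizer is one of the remaining tuples. Hence each entry of $M$ is within $L\xi+o(1)$ of the corresponding entry of $M^*$. ∎

**Corollary 4.2.** We have $I(S;\bar Z|Z)=\mathbb E\,\mathrm{KL}(P_{S|Z,\bar Z}\,\|\,W(\cdot|Z))$. The variational inequality $\mathrm{KL}(p\|q)\ge\mathbb E_pf-\ln\mathbb E_qe^f$ gives

$$I(S;\bar Z|Z)\ge\frac12\,\mathbb E\ln\frac{W(S|\bar Z)}{W(S|Z)}-\mathbb E\ln\sum_s\sqrt{W(s|Z)W(s|\bar Z)}.$$

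The first term is nonnegative by (4). The second term, including its sign, is at least $\Pr(\bar Z\ne Z)\ln(1/\beta)$. Now apply part (i). ∎

### B.2. Proof of Theorem 4.3

**Part (i).** By (4), $\Pr(\bar Z\ne S)\le\epsilon$, so $\Pr(\bar Z\ne S\mid Z=a)\le L\epsilon$. Therefore

$$M(a,a)-M(a,b)\ge1-\frac{L\epsilon}{L-1}-2L\epsilon=1-\frac{\epsilon}{\epsilon_L}>0.$$

**Part (ii).** Subtracting $d(s,s)$ from $d(c,s)$ changes no minimizer. So assume that $d(s,s)=0$ and $d\not\equiv0$. Let $\bar d$ be the mean off-diagonal entry of $d$, so that $\mathbb Ed(Z,S)=\epsilon\bar d$. By Theorem 4.1(ii) with $R>\ln L$, it suffices to find a $\bar Z$ that overturns a concept and has $\mathbb Ed(\bar Z,S)<\epsilon\bar d$.

If $\bar d<0$, let $\bar Z$ be uniform on $[L]\setminus\{S\}$. Its mean distance is $\bar d<\epsilon\bar d$. Also $M(a,a)=\epsilon/(L-1)<1/L$, so $a$ is overturned.

If $\bar d\ge0$, choose $a\ne b$ minimizing $d(b,a)$. Since $\epsilon>\epsilon_L$, there is a number $w$ with

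$$0<\tfrac12\Big(1-\frac{L\epsilon}{L-1}\Big)<w<\min\{L\epsilon,\,1-\epsilon\}.$$

Let $\bar Z=S$, except that when $Z=S=a$ we set $\bar Z=b$ with probability $w/(1-\epsilon)$. Then

$$M(a,a)-M(a,b)=1-\frac{L\epsilon}{L-1}-2w<0.$$

The mean distance is $w\,d(b,a)/L$. If $\bar d>0$, this is at most $w\bar d/L<\epsilon\bar d$. If $\bar d=0$, it is negative, because $d\not\equiv0$ forces $d(b,a)<0$. ∎

### B.3. Proof of Theorem 4.4

**The knowledge base.** Let $\xi=\delta/20$, and let $\lambda$ be a large integer depending on $\delta$. Put $q=\lambda^3$ and $K=2^q$. Take $L\ge K+2$ and $n=\lambda L$. Split $[L]$ into $q$ groups of size at most $2L/q$, with concepts 1 and 2 in the same group.

Let $N_c(\mathbf z)$ count the entries equal to $c$, and let $T=N_2-N_1$. Call $\mathbf z$ *exceptional* if $T(\mathbf z)\ge(1+\delta/2)\lambda$ and $N_1(\mathbf z)\ge1$. Otherwise call it *ordinary*. Define $\sigma(\mathbf z)\in\{0,\dots,K-1\}$ as follows.

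- If $\mathbf z$ is ordinary, the $q$ binary digits of $\sigma(\mathbf z)$ are the parities of the numbers of entries in the $q$ groups.
- If $\mathbf z$ is exceptional, $\sigma(\mathbf z)=\sum_iz_i\bmod K$.

**A likely event.** Let $F$ be the number of errors, meaning positions with $s_i\ne z_i$. Let $\mathcal E$ be the event that:

1. $N_1(\mathbf z)$ and $N_2(\mathbf z)$ are within $\xi\lambda$ of $\lambda$;
2. $(1/2+9\xi)\lambda\le F\le\lambda$;
3. no error has $z_i$ or $s_i$ in $\{1,2\}$;
4. the $2F$ symbols $z_i,s_i$ at the errors lie in distinct groups.

The counts in items 1 and 2 are binomial with variance at most $\lambda$, and their means are $\lambda$ and $(1/2+10\xi)\lambda$. By Chebyshev's inequality, these items fail with probability $O_\delta(1/\lambda)$. Item 3 fails with probability at most $4n\epsilon/L\le3\lambda/L$.

Given the error positions, any two of the $2F$ symbols share a group with probability at most $2/q$. So when $F\le\lambda$, item 4 fails with probability at most $4/\lambda$. Altogether $\Pr(\mathcal E^c)=O_\delta(1/\lambda)$, uniformly in $L$.

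**Nearest explanations.** Assume $\mathcal E$. Then $\mathbf z$ is ordinary. The parity vector of $\mathbf s$ differs from $y$ in $2F$ digits, and one substitution changes at most two digits. So every ordinary explanation is at distance at least $F$ from $\mathbf s$.

Let $k$ be the least integer with $T(\mathbf s)+2k\ge(1+\delta/2)\lambda$. Since $|T(\mathbf s)|=|T(\mathbf z)|\le2\xi\lambda$,

$$(1/2+4\xi)\lambda\le k\le(1/2+6\xi)\lambda+1.$$

For large $\lambda$, this gives $k+1<F$ and $k<N_1(\mathbf s)$.

In $\mathbf s$, change $k$ ones to twos. Then replace one entry of value at least 3 by the value in $\{3,\dots,K+2\}$ that makes the sum congruent to $y$ modulo $K$. The result is an exceptional explanation at distance at most $k+1$. Hence every nearest explanation is exceptional and lies within distance $k+1$.

Suppose that a nearest explanation makes $j$ substitutions $1\to2$ and $j'$ other substitutions. Each of the latter raises $T$ by at most one. Therefore $2j+j'\ge2k-1$ and $j+j'\le k+1$, which give $j\ge k-2$ and $j'\le3$.

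**The learned map.** By item 3, every 1 in $\mathbf s$ is a true 1. Each concept has $\lambda$ instances per example in expectation. So for large $\lambda$,

$$M(1,2)\ge\Pr(\mathcal E)\,(1/2+4\xi-2/\lambda)>1/2.$$

By Cauchy–Schwarz, $\mathbb E[N_c\mathbb I(\mathcal E^c)]=O_\delta(\sqrt\lambda)$ for every $c$. For $c\ne1$ this gives

$$1-M(c,c)\le\epsilon+3/\lambda+O_\delta(\lambda^{-1/2})<1/2.$$

Thus $h$ is as stated.

The tuple $h(\mathbf z)$ contains no 1, so it is ordinary, and it has the same parity vector as $\mathbf z$. On $\mathcal E$ it therefore belongs to $A_y$. This proves the claim about target accuracy.

In a further round, the predictions are $h(\mathbf z)$, and on $\mathcal E$ abduction leaves them unchanged. The new confusion matrix has $M(c,h(c))\ge1-O_\delta(\lambda^{-1/2})>1/2$, so $h$ is learned again. ∎

### B.4. Proof of Theorem 5.1

**Lemma B.1.** *For each $a\ne b$, there is a function $\ell_{ab}:[L]\to\mathbb R$, depending only on $W$, with $\sum_c\ell_{ab}(c)=\Gamma_{ab}$ and the following property. Let $Z$ have any law on $[L]$, let $S\sim W(\cdot|Z)$, and let $\pi$ be the law of $Z$ given $S$ and any further information. Then*

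$$\mathbb E[\pi_a(\pi_a-\pi_b)]\ge\mathbb E\,\ell_{ab}(Z).$$

*Proof.* Define vectors $\theta$ and $\chi$ by

$$(\theta_a,\chi_a)=(1,0),\qquad(\theta_b,\chi_b)=(-2,\sqrt2),\qquad(\theta_c,\chi_c)=(-1,1)\quad(c\ne a,b).$$

For a probability vector $\pi$, put $r=1-\pi_a-\pi_b$. Expanding $(1-\pi_b-r)(1-2\pi_b-r)$ gives

$$\pi_a(\pi_a-\pi_b)=\theta\cdot\pi+(\chi\cdot\pi)^2+\tau\pi_br.\tag{6}$$

Let $k_s=\chi\cdot g(\cdot|s)$. The right side of (6) is at least $\theta\cdot\pi+2k_S\,\chi\cdot\pi-k_S^2$. This expression is affine in $\pi$, with coefficients that depend only on $S$. Its expectation is therefore $\mathbb E\ell_{ab}(Z)$, where

$$\ell_{ab}(c)=\theta_c+\sum_sW(s|c)\,(2k_s\chi_c-k_s^2).$$

To compute $\sum_c\ell_{ab}(c)$, take $Z$ uniform and $\pi=g(\cdot|S)$. Then $\chi\cdot\pi=k_S$, so the only term discarded from (6) is $\tau\pi_br$. Since $L\,\mathbb E[g(c|S)g(c'|S)]=G(c,c')$, the sum equals $\Gamma_{ab}$. ∎

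For posterior abduction, let $\pi$ be the law of $z_J$ given $(J,\mathbf s,y)$. Given these variables, $z_J$ and $\bar z_J$ are independent with law $\pi$. Hence

$$M(a,a)-M(a,b)=L\,\mathbb E[\pi_a(\pi_a-\pi_b)]\ge\Gamma_{ab}.\qquad∎$$

### B.5. Proof of Theorem 5.2

Write $u_{ab}(c,\bar c)=\mathbb I(c=a)\,\big(\mathbb I(\bar c=a)-\mathbb I(\bar c=b)\big)$.

**Lemma B.2.** *For every $P$, balanced or not, masked abduction with finite $\Delta$ and $\Lambda=\Lambda(W')$ satisfies*

$$\mathbb E\,u_{ab}(z_J,\bar z_J)\ge\mathbb E\,\ell_{ab}(z_J)-\frac{m-1}{n}-9\Lambda\sqrt{\Delta/m}.$$

*Proof.* Generate the mask from a uniformly random ordering $i_1,\dots,i_n$ of the positions, with $D$ consisting of the last $k$. Let $J'=i_{n-k}$. This position is uniform and independent of $(\mathbf z,\mathbf s)$. Given $(D,\mathbf z,\bar{\mathbf z})$, it is uniform outside $D$. Since $|u_{ab}|\le1$, replacing $J$ by $J'$ changes the left side by at most $\mathbb E[2k/n]=(m-1)/n$.

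Let $U$ consist of $y$, $k$, the ordering, and the outputs $s_{i_1},\dots,s_{i_{n-k-1}}$. Let $e$ and $e'$ be the laws of $z_{J'}$ given $U$, computed under $(P,W)$ and $(Q,W')$ respectively. The corresponding laws of $s_{J'}$ are $eW$ and $e'W'$. All expectations below are taken under the true law.

By (5), $\Delta$ is the mean divergence between the two laws of $(\mathbf z,\mathbf s)$ given $y$. By data processing, it also bounds the mean divergence between the two laws of $\mathbf s$ given $y$. Expand the latter by the chain rule along the ordering. All $n$ terms are nonnegative, and $k$ selects one of the last $m$ uniformly. Therefore

$$\mathbb E\,\mathrm{KL}(eW\,\|\,e'W')\le\Delta/m.$$

Put $\omega=\sqrt{2\Delta/m}$ and $\zeta=\sum_ce_c\|W(\cdot|c)-W'(\cdot|c)\|_1$. Pinsker's and Jensen's inequalities give

$$\mathbb E\|eW-e'W'\|_1\le\omega,\qquad\mathbb E\zeta\le\sqrt{2\Delta/n}\le\omega.$$

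Since $\|(e-e')W'\|_1\le\|eW-e'W'\|_1+\zeta$, it follows that $\mathbb E\|e-e'\|_1\le2\Lambda\omega$.

Consider the joint laws $p(c,s)=e_cW(s|c)$ and $p'(c,s)=e_c'W'(s|c)$. They satisfy

$$\mathbb E\|p-p'\|_1\le\mathbb E\zeta+\mathbb E\|e-e'\|_1\le3\Lambda\omega.$$

The triangle inequality also gives

$$\sum_sp(s)\,\|p(\cdot|s)-p'(\cdot|s)\|_1\le2\|p-p'\|_1.$$

Hence $\pi=p(\cdot|s_{J'})$ and $\pi'=p'(\cdot|s_{J'})$ satisfy $\mathbb E\|\pi-\pi'\|_1\le6\Lambda\omega$.

The sampler sees nothing beyond $(U,s_{J'})$. Given these variables, $z_{J'}$ and $\bar z_{J'}$ are therefore independent, with laws $\pi$ and $\pi'$. So

$$\mathbb Eu_{ab}(z_{J'},\bar z_{J'})=\mathbb E[\pi_a(\pi_a'-\pi_b')]\ge\mathbb E[\pi_a(\pi_a-\pi_b)]-6\Lambda\omega.$$

Lemma B.1 and $6\sqrt2<9$ finish the proof. ∎

For balanced $P$, multiplying Lemma B.2 by $L$ gives the first claim of Theorem 5.2.

For the second claim, let $\eta=(\Lambda^2\Delta/n)^{1/3}$. If $\eta\le1$, the choice $m=\max\{1,\lceil n\eta\rceil\}$ makes the two error terms in Lemma B.2 sum to at most $10\eta$. If $\eta>1$, the claimed bound is below $-1$ and holds trivially. ∎

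### B.6. Proof of Theorem 5.3

Let $\eta=(2\Lambda^2\ln L/n)^{1/3}$. As above, we may assume $\eta\le1$. Put $m=\lceil n\eta\rceil$.

Fix $y$ and consider a finite zero-sum game. The learner chooses a map from output tuples to $A_y$, so its mixed strategies are abduction rules. The opponent chooses $\mathbf z\in A_y$ and a pair $a\ne b$. The learner receives

$$\mathbb E\big[u_{ab}(z_J,\bar z_J)-\ell_{ab}(z_J)\mid\mathbf z\big].\tag{7}$$

A mixed strategy of the opponent consists of weights $w_{ab}$ on the pairs and a prior $P_{ab}$ on $A_y$ for each pair. These priors may differ, so no single posterior sampler need be correct for all of them.

Let $Q=\sum_{a\ne b} w_{ab}P_{ab}$. Since $Q\ge w_{ab}P_{ab}$,

$$\sum_{a\ne b}w_{ab}\,\mathrm{KL}(P_{ab}\|Q)\le\sum_{a\ne b}w_{ab}\ln\frac1{w_{ab}}\le2\ln L.$$

Let the learner respond with masked abduction for $(Q,W)$. Apply Lemma B.2 with true prior $P_{ab}$ to each pair of positive weight, and average. By concavity of the square root, the payoff is at least

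$$-\frac{m-1}{n}-9\Lambda\sqrt{\frac{2\ln L}{m}}\ge-10\eta.$$

By the minimax theorem, a single rule makes (7) at least $-10\eta$ for every $\mathbf z\in A_y$ and every pair $a\ne b$. Choose such a rule for each $y$.

For any balanced $P$, we have $\mathbb E\ell_{ab}(z_J)=\Gamma_{ab}/L$. Averaging (7) over $P$ and multiplying by $L$ proves the theorem. ∎

### B.7. Proof of Theorem 5.4

**Part (i).** For a level model and a vector $v$ with zero sum, $vG=\frac{L\alpha-1}{L-1}v$. The matrix $G$ is $W$ multiplied by a stochastic matrix, so $\|vG\|_1\le\|vW\|_1$. Hence $\Lambda(W)\le\frac{L-1}{L\alpha-1}$.

By (3), $\Gamma_{ab}$ is positive and depends only on $L$ and $\alpha$. Apply Theorem 5.3 to batches, which have $nB\ge B$ instances, and take $B$ large enough that the error term is below $\Gamma_{ab}$.

**Part (ii).** We construct a random knowledge base, compare it with an idealized experiment, and bound every rule in that experiment.

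*The model.* Let $\rho=\frac{L\alpha-1}{L-1}$. The model outputs the true concept with probability $\rho$, and an erasure symbol otherwise. It is level with confidence $\alpha$, and

$$\Gamma_{12}=\rho-\tau(1-\rho)\frac{L-2}{L}<0.$$

In particular, $\rho<\tau<0.18$.

*The knowledge base.* Let $\mathbf z$ be uniform on $[L]^n$. Define $t$ by

$$1+t=\frac{\sqrt2\,L}{L-2+\sqrt2}.\tag{8}$$

For $L\ge3$ we have $0<t<1$.

Given a tuple, *mark* every position that carries a 2. Mark each position that carries a 1 independently with probability $t$. Mark no other position. The target $y$ records the set of marked positions, the number $n_1$ of marked ones, and the number $n_0$ of unmarked ones. There are at most $2^n(n+1)^2$ targets.

In the *ideal experiment*, the marks are drawn afresh for each example. To obtain a deterministic $\sigma$, draw them once for each tuple in $[L]^n$, independently across tuples.

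*Comparison with the ideal experiment.* Let $F$ be the number of erasures. Given $(J,z_J,\mathbf s)$, the tuple $\mathbf z$ is uniform on a set of size $N\ge L^{F-1}$. The conditional law of $\sigma(\mathbf z)$ is thus an average of $N$ independent random point masses, and its mean is the ideal conditional law.

Its expected squared Euclidean distance from that mean is at most $1/N$. By Cauchy–Schwarz, its expected $\ell_1$ distance is at most

$$\sqrt{2^n(n+1)^2L^{1-F}}.$$

With probability $1-o(1)$ we have $F\ge0.8n$, and $L^{0.8}\ge3^{0.8}>2$. We can therefore fix $\sigma$ so that the law of $(J,z_J,\mathbf s,y)$ is within $o(1)$ of its ideal law in total variation.

Call a tuple *compatible* with $y$ if it has only ones and twos at the marked positions, has no two at an unmarked position, and has the counts $n_1$ and $n_0$. Every explanation of $y$ is compatible with $y$. Extend any rule to the remaining ideal targets by letting it return a compatible tuple. Its margins in the two experiments then differ by $o(1)$, uniformly over rules. It remains to bound rules that return compatible tuples in the ideal experiment.

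*The best possible margin.* Let $j=1$ denote the marked positions and $j=0$ the unmarked ones. Let $X_j$ count the positions of type $j$ with $z_i=\bar z_i=1$. A marked 1 that is not labelled 1 must be labelled 2, and an unmarked 1 cannot be labelled 2. Hence

$$M(1,1)-M(1,2)=\frac Ln\,\mathbb E[2X_1-n_1+X_0].\tag{9}$$

Among positions of type $j$, let $V_j$ count the revealed ones and $F_j$ the erasures. Condition on $(\mathbf s,y)$. By exchangeability, each erased position of type $j$ carries a 1 with probability $(n_j-V_j)/F_j$. The rule must label exactly $n_j$ positions of type $j$ with a 1. Summing the $n_j$ largest conditional probabilities gives

$$\mathbb E[X_j\mid\mathbf s,y]\le V_j+\frac{(n_j-V_j)^2}{F_j},$$

where $0/0=0$.

By the law of large numbers, in probability,

$$\tfrac Ln(n_1,V_1,F_1)\to\big(t,\ \rho t,\ (1-\rho)(1+t)\big),$$

$$\tfrac Ln(n_0,V_0,F_0)\to\big(1-t,\ \rho(1-t),\ (1-\rho)(L-1-t)\big).$$

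By bounded convergence, (9) is at most

$$\rho+(1-\rho)\left[\frac{2t^2}{1+t}-t+\frac{(1-t)^2}{L-1-t}\right]+o(1).$$

Using (8), the bracket equals

$$1-L+\frac2{1+t}+\frac{(L-2)^2}{L-1-t}=1-L+\frac{(L-2+\sqrt2)^2}{L}=-\tau\,\frac{L-2}{L}.$$

So every rule satisfies $M(1,1)-M(1,2)\le\Gamma_{12}+o(1)$, which is negative for large $n$.

Finally, the other examples in a batch are independent of a given example. They act only as internal randomness of the rule on that example, so the same bound holds for every batch size. ∎
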